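# A Sharp Rank–Error Threshold for Bounded-Overlap Binary Matrix Factorisation under the Multiplicity Objective

Claude

*Autonomous unpublished manuscript*

**Abstract.** A rank-$k$ binary matrix factorisation approximates an $n\times m$ binary matrix $X$ by a union of $k$ rectangles. We study the objective of Günlük, Hauser and Kovács, in which an uncovered one costs $1$ and a zero costs $\rho\ge1$ each time it is covered. Suppose that $X$ has an exact rank-$k$ factorisation of bounded overlap, meaning that its ones are covered $O(1)$ times on average. We determine the rank at which an error of $\varepsilon\|X\|_F^2$ becomes achievable, for every fixed $\varepsilon\in(0,1)$ and $\rho$. For fixed $\beta>\ln(1/\varepsilon)$, such a factorisation of rank $\lceil\beta k\rceil$ can be found in randomised time $k^{O(\log k)}nm$. For fixed $\beta<\ln(1/\varepsilon)$ the task is NP-hard, even if $X$ is a disjoint union of $k$ rectangles. The algorithm extends to noisy and incomplete matrices. We also prove that the worst-case additive integrality gap of the master linear program is exactly $\|X\|_F^2/e$. Without the overlap bound, it is NP-hard to improve on the zero matrix by any constant fraction, even when $X$ has Boolean rank at most $k$ and rank $k^{1+c}$ is allowed, for an absolute constant $c>0$. The lower bounds concern this objective and are not claimed for the Frobenius error of the Boolean product.

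## 1. Introduction.

Let $X$ be an $n\times m$ binary matrix, and let $E\neq\emptyset$ and $\overline E$ be the positions of its ones and zeros. A *rectangle* is a set $I\times J\subseteq[n]\times[m]$. Binary matrices $A\in\{0,1\}^{n\times k}$ and $B\in\{0,1\}^{k\times m}$ describe $k$ possibly empty rectangles $R_1,\dots,R_k$, whose union is the support of the Boolean product $A\circ B$. We call such a list a *rank-$k$ factorisation*. Binary matrix factorisation (BMF) traditionally minimises $\zeta_F=\|X-A\circ B\|_F^2$. Günlük, Hauser and Kovács [12] proposed to minimise instead

$$
\zeta(\rho)=\Big|E\setminus\bigcup_{\ell}R_\ell\Big|+\rho\sum_{\ell}|R_\ell\cap\overline E|,
$$

which counts covered zeros with multiplicity. Throughout we take $\rho\ge1$, so that $\zeta_F\le\zeta(\rho)$.

In the experiments of [12], column generation under $\zeta(1)$ gave accurate factorisations, although BMF is intractable in the worst case. This raises the question of what can be guaranteed when $k$ is part of the input. No multiplicative guarantee is possible unless P = NP, since it is NP-hard to decide whether the optimum is zero. We therefore measure error against $|E|=\|X\|_F^2$, the error of the zero matrix. The reconstruction percentages in [12] use the same scale.

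The answer depends on the *overlap* of the factorisation we compete with, defined as $\sum_\ell|R_\ell|/|E|$. For an exact factorisation this is the average number of rectangles covering a one, so a partition of $E$ has overlap $1$. Bounded overlap allows individual rows, columns and entries to lie in many rectangles. For the noise-free synthetic matrices of [12], the expected total area of the planted rectangles is less than $1.4$ times the expected number of ones.

### 1.1. Complexity and related work.

The Boolean rank of $X$, the least rank of an exact factorisation, is NP-hard to compute [18] and to approximate within $n^{1-\varepsilon}$ [4]. Under the Exponential Time Hypothesis, deciding whether it is at most $k$ takes time doubly exponential in $k$ [5]. These results concern exact factorisations and do not determine what fraction of $X$ can be explained efficiently.

The approximation schemes for $\zeta_F$ in [3, 10] are doubly exponential in $k$. Under standard arithmetic there are approximation algorithms that are exponential in a polynomial of $k$ [14, 22]. When $X$ is a disjoint union of $k$ rectangles, Parnas [19] finds a rank-$k$ factorisation of error $O(\varepsilon nm)$ in time $2^{O(k^2)}(n+m)\,\mathrm{poly}(k,1/\varepsilon)$. Chen et al. [6] give a quasi-polynomial additive scheme for symmetric factorisations in which every row lies in few rectangles. Miettinen and Neumann [15] call for an analysis of BMF under other complexity measures, to account for its behaviour in practice.

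We use several known ideas.

- Geerts et al. [11] treated the zero-free version of BMF as a maximum coverage problem, in which each greedy step is itself NP-hard.
- Mishra, Ron and Swaminathan [16] found large approximate bicliques by sampling. Lemma 1 is a weighted version of this idea that also handles sparse matrices.
- Lemma 2 is the distorted greedy method of Harshaw et al. [13], which builds on [21], applied against a fractional solution.
- Lemma 3 is a variant of the constructions of Feige [7] and Feige et al. [8].

The main new step is to realise a set system by a complete binary matrix in such a way that no unintended rectangle is useful, even if it may contain zeros (Lemma 4).

### 1.2. Our contribution.

Our first result is an algorithm (Theorem 1). Suppose that some rank-$k$ factorisation of overlap at most $\lambda$ has objective value $\zeta^*$. For any $K=\beta k$ we find a rank-$K$ factorisation with

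$$
\zeta_F\le\zeta(\rho)\le\beta\,\zeta^*+(e^{-\beta}+\delta)|E|.
$$

The running time is $k^{O(\log k)}nm$ when $\rho,\lambda,\beta$ and $1/\delta$ are bounded. We need no distributional or separability assumption, and $X$ may be sparse or incomplete.

Our main result is that the term $e^{-\beta}$ is optimal for $\zeta(\rho)$ at every fixed $\beta>0$ (Theorem 2). Improving it is NP-hard already when $\zeta^*=0$ and $\lambda=1$. This gives the threshold $k\ln(1/\varepsilon)$ for matrices with an exact factorisation of bounded overlap. It also shows that the master linear program of [12] has worst-case additive integrality gap exactly $|E|/e$. The last statement needs neither an overlap bound nor a complexity assumption.

Finally, the overlap bound cannot be dropped (Theorem 3). For general matrices of Boolean rank at most $k$, it is NP-hard to achieve $\zeta(\rho)<(1-\delta)|E|$, for any fixed $\delta>0$, even with rank $k^{1+1/132}$.

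Section 2 fixes notation for the master program. Section 3 gives the algorithm, Section 4 the matching lower bound, and Section 5 treats unbounded overlap.

## 2. Formulations.

The master linear program of [12] has a variable $q_R\ge0$ for each rectangle $R$. After eliminating its slack variables it reads

$$
\zeta_{\rm MLP}(k)=\min\Big\{\zeta(\rho;q):\ \sum_Rq_R\le k,\ q\ge0\Big\},
$$

where

$$
\zeta(\rho;q)=\sum_{(i,j)\in E}\max\Big\{0,\,1-\sum_{R\ni(i,j)}q_R\Big\}+\rho\sum_Rq_R\,|R\cap\overline E|.
$$

Requiring $q$ to be binary gives the master integer program. Its value $\zeta_{\rm MIP}(k)$ is the least $\zeta(\rho)$ of a rank-$k$ factorisation.

The overlap of $q$ is $\sum_Rq_R|R|/|E|$. We write $\zeta^\lambda_{\rm MLP}(k)$ for the optimum over fractional solutions of overlap at most $\lambda$. It is at most the objective value of any rank-$k$ factorisation of overlap at most $\lambda$.

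A missing entry of $X$ belongs to neither $E$ nor $\overline E$. It causes no error, but it counts towards the area $|R|$. All matrices constructed in Sections 4 and 5 are complete.

## 3. Computational approach.

We generate exactly $K$ rectangles, each by solving a pricing problem approximately.

### 3.1. The pricing problem.

A *pricing matrix* $H$ has entries $h_{ij}\in[0,1]$ on $E$, entries $-\rho$ on $\overline E$, and entries $0$ elsewhere. Write $H(R)$ for the sum of its entries over $R$. Given $\eta,\gamma\in(0,\frac12]$, we look for a rectangle $R'$ with

$$
H(R')\ \ge\ \max_R\big(H(R)-2\eta|R|\big)-\gamma|E|, \tag{1}
$$

where the maximum includes the empty rectangle. Put $s=\lceil100\rho^2\eta^{-2}\ln(\rho/(\eta\gamma))\rceil$. A *trial* consists of three steps.

1. Draw rows $i_1,\dots,i_s$ independently, each with probability proportional to its number of ones.
2. Let $J'=\{j:\sum_{a=1}^sh_{i_aj}>\eta s\}$.
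3. Let $I'=\{i:\sum_{j\in J'}h_{ij}>0\}$ and return $R'=I'\times J'$.

**Lemma 1.** *A trial satisfies (1) with probability at least $\frac12(\eta\gamma)^s$.*

*Proof.* Let $R=I\times J$ attain the maximum in (1). Every trial has $H(R')\ge0$, so we may assume that the maximum exceeds $\gamma|E|$. Then $|R|>\gamma|E|$. Let $m_j$ be the mean of $h_{ij}$ over $i\in I$, and let $n_j$ be the number of ones in $I\times\{j\}$.

Deleting a row or column of $R$ cannot increase $H(R)-2\eta|R|$. Hence $m_j\ge2\eta$ for $j\in J$, and every row in $I$ has at least $2\eta|J|$ ones. Each such row is drawn with probability at least $2\eta|J|/|E|\ge\eta\gamma/|I|$. It therefore suffices to prove (1) with probability at least $\frac12$ when the rows are drawn uniformly from $I$.

Put $\theta=\exp(-\eta^2s/(8\rho^2))$. The entries of $H$ lie in an interval of length at most $2\rho$, so Hoeffding's inequality gives $\Pr[j\notin J']\le\theta$ for $j\in J$.

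Now let $m_j<0$. If $j\in J'$, then $(i_a,j)\in E$ for some $a$, and the other $s-1$ terms sum to more than $\eta s-1\ge\eta s/2$. For each $a$ these two events are independent. A union bound and Hoeffding's inequality give $\Pr[j\in J']\le s\theta\,n_j/|I|$.

By the choice of $I'$ we have $H(R')\ge H(I\times J')\ge H(R)-L$, where

$$
L=\sum_{j\in J\setminus J'}n_j+\rho\,|I|\cdot|\{j\in J':m_j<0\}|\ \ge0 .
$$

The two probability bounds give $\mathbb E L\le(1+\rho s)\theta|E|$. With $x=\rho/(\eta\gamma)\ge4$ we have $1+\rho s\le102x^4$ and $\theta\le x^{-12}$. Thus $\mathbb EL\le\gamma|E|/2$, and Markov's inequality completes the proof. ∎

### 3.2. Obtaining integral solutions.

Let $w_\ell=(1-1/k)^{K-\ell}$, with $0^0=1$, and let $U_\ell=E\cap(R_1\cup\dots\cup R_\ell)$. For $\ell=1,\dots,K$ we choose $R_\ell$ using the pricing matrix $H_\ell$ that equals $w_\ell$ on $E\setminus U_{\ell-1}$ and $0$ on $U_{\ell-1}$.

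**Lemma 2.** *Let $\beta=K/k$ and $\eta,\gamma\ge0$. Suppose that each $R_\ell$ satisfies (1) for $H_\ell$. Then for every $q\ge0$ with $\sum_Rq_R\le k$ and overlap at most $\lambda$, the factorisation $R_1,\dots,R_K$ satisfies*

$$
\zeta(\rho)\le\beta\,\zeta(\rho;q)+\big(e^{-\beta}+2\eta\lambda\beta+\gamma K\big)|E| .
$$

*Proof.* Put $c=\sum_{(i,j)\in E}\min\{1,\sum_{R\ni(i,j)}q_R\}$ and $z=\rho\sum_Rq_R|R\cap\overline E|$, so that $\zeta(\rho;q)=|E|-c+z$. The maximum in (1) is non-negative, so averaging with the weights $q_R/k$ gives

$$
H_\ell(R_\ell)\ge\frac{w_\ell(c-|U_{\ell-1}|)-z-2\eta\lambda|E|}{k}-\gamma|E| .
$$

Let $\Phi_\ell=w_\ell|U_\ell|-\rho\sum_{a\le\ell}|R_a\cap\overline E|$. Since $w_{\ell-1}=(1-1/k)w_\ell$,

$$
\Phi_\ell-\Phi_{\ell-1}=H_\ell(R_\ell)+\frac{w_\ell|U_{\ell-1}|}{k}\ \ge\ \frac{w_\ell c-z-2\eta\lambda|E|}{k}-\gamma|E| .
$$

We have $\Phi_0=0$, $\Phi_K=|E|-\zeta(\rho)$ and $\sum_{\ell=1}^K w_\ell/k=1-(1-1/k)^K\ge1-e^{-\beta}$. Summing over $\ell$ yields

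$$
\zeta(\rho)\le e^{-\beta}|E|+(1-e^{-\beta})(|E|-c)+\beta z+(2\eta\lambda\beta+\gamma K)|E| .
$$

The claim follows from $1-e^{-\beta}\le\beta$. ∎

**Theorem 1.** *Let $X$ be a binary matrix, possibly with missing entries. Let $\rho,\lambda\ge1$ and $\delta\in(0,1)$, let $k,K$ be positive integers, and put $\beta=K/k$. A randomised algorithm finds, with probability at least $2/3$, a rank-$K$ factorisation with*

$$
\zeta_F\le\zeta(\rho)\le\beta\,\zeta^\lambda_{\rm MLP}(k)+(e^{-\beta}+\delta)|E| .
$$

*The number of arithmetic operations is*

$$
\exp\!\Big(O\big((\rho\lambda(1+\beta)/\delta)^2\log^2(2\rho\lambda K/\delta)\big)\Big)\,nm .
$$

*Proof.* Take $\eta=\delta/(4\lambda(1+\beta))$ and $\gamma=\delta/(2K)$. At step $\ell$, run $\lceil2(\eta\gamma)^{-s}\ln(3K)\rceil$ trials and keep the rectangle of largest $H_\ell$-value. By Lemma 1, each step violates (1) with probability at most $1/(3K)$. If no step does, Lemma 2 gives the error bound. A trial takes $O(snm)$ operations, which gives the running time. ∎

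Exact pricing satisfies (1) with $\eta=\gamma=0$. Lemma 2 with $K=k$ therefore gives, for every $X$ and with no overlap restriction,

$$
\zeta_{\rm MIP}(k)\le\zeta_{\rm MLP}(k)+|E|/e. \tag{2}
$$

## 4. A matching lower bound.

The bound $e^{-\beta}$ is familiar from maximum coverage. Hardness does not transfer directly, because in BMF we cannot choose the family of available sets. Every rectangle is available, including those that contain zeros. We first construct a suitable set system, and then a matrix whose useful rectangles behave like its sets.

### 4.1. A hard set system.

A *$(d,\Delta)$-system* is a family $\mathcal V$ of distinct $\Delta$-element subsets of a universe $\mathcal U$ such that every element lies in exactly $d$ sets.

**Lemma 3.** *For every $\varepsilon\in(0,1)$ there are $d,\Delta\ge2$ such that, given a $(d,\Delta)$-system with $d$ dividing $|\mathcal V|$, it is NP-hard to distinguish the following cases.*

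*(a) There is a colouring $\chi:\mathcal V\to\mathbb Z_d$ in which the $d$ sets containing any element have distinct colours.*

*(b) Every $\mathcal C\subseteq\mathcal V$ leaves at least a fraction $\exp(-d|\mathcal C|/|\mathcal V|)-\varepsilon$ of $\mathcal U$ uncovered.*

*Proof.* For some $\psi<1$, it is NP-hard to distinguish 3-colourable 5-regular graphs $G$ from 5-regular graphs in which every 3-colouring is proper on at most a fraction $\psi$ of the edges [8].

Consider the following game. One prover receives a random edge and returns one of its six proper colourings. The other receives a random endpoint of that edge and returns a colour. They win if their answers agree. For graphs of the second kind the game has value at most $(1+\psi)/2$. By Raz's theorem [20], the value of the $h$-fold parallel repetition tends to $0$ as $h$ grows, at a rate depending only on $\psi$ and the numbers of answers. Fix $h$ so that this value is at most $\varepsilon^3/16$.

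The questions are $x\in E(G)^h$ and $y\in V(G)^h$. Write $x\sim y$ if each $y_i$ is an endpoint of $x_i$. Every $y$ has $5^h$ neighbours and every $x$ has $2^h$. A question $x$ has $6^h$ answers $\alpha$, and each induces an answer $\alpha|_y\in[3]^h$ for $y\sim x$.

Let $\mathcal U$ consist of all pairs $(y,\varphi)$, where $\varphi$ maps $[3]^h$ to the neighbours of $y$. Let $\mathcal V$ consist of the sets

$$
S(x,\alpha)=\{(y,\varphi):\ y\sim x,\ \varphi(\alpha|_y)=x\}.
$$

Each has size $\Delta=2^h(5^h)^{3^h-1}$. The sets are distinct, since $S(x,\alpha)$ determines the neighbours $y$ of $x$ and all the $\alpha|_y$. For each $c\in[3]^h$, the element $(y,\varphi)$ lies in exactly $2^h$ sets with $\alpha|_y=c$. Hence $d=6^h$, which divides $|\mathcal V|$.

Suppose that $G$ is 3-colourable, and let $\alpha_x,c_y$ be the answers given by a proper colouring. The group $S_3^h$ of coordinatewise colour permutations acts simply transitively on the answers to $x$. Give $S(x,g\alpha_x)$ the colour $g$. An element $(y,\varphi)$ lies in exactly one set of colour $g$, namely the one with $x=\varphi(gc_y)$. Renaming the colours by $\mathbb Z_d$ gives (a).

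Now suppose that $G$ is of the second kind, and let $\mathcal C\subseteq\mathcal V$. Put $\mathcal C_x=\{\alpha:S(x,\alpha)\in\mathcal C\}$ and $\kappa=\mathbb E_x|\mathcal C_x|=d|\mathcal C|/|\mathcal V|$. We may assume $\kappa\le1/\varepsilon$, since otherwise the bound in (b) is negative. Let $\mu_y(c)$ be the fraction of neighbours $x$ of $y$ for which some $\alpha\in\mathcal C_x$ has $\alpha|_y=c$. Put $F_y=\sum_c\mu_y(c)$ and $M_y=\max_c\mu_y(c)$. Then $\mathbb E_yF_y\le\kappa$.

For fixed $y$, the fraction of uncovered elements $(y,\varphi)$ is

$$
\prod_c(1-\mu_y(c))\ \ge\ e^{-F_y}-2M_y. \tag{3}
$$

The inequality is trivial if $M_y\ge\frac12$. Otherwise $1-\mu\ge e^{-(1+2M_y)\mu}$ for $0\le\mu\le M_y$. The product is then at least $e^{-F_y}(1-2M_yF_y)$, and (3) follows from $F_ye^{-F_y}\le1$.

Let the second prover answer with a maximiser of $\mu_y$, and the first with a random member of $\mathcal C_x$ when there is one. Put $\Lambda=4/\varepsilon^2$. Since $\Pr[|\mathcal C_x|>\Lambda]\le\varepsilon/4$, they win with probability at least $(\mathbb E_yM_y-\varepsilon/4)/\Lambda$. This is at most $\varepsilon^3/16$, so $\mathbb E_yM_y\le\varepsilon/2$. Averaging (3) and applying Jensen's inequality gives (b). ∎

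### 4.2. From set systems to matrices.

Fix a $(d,\Delta)$-system and a rational $\varepsilon\in(0,1)$. Put

$$
b=\Delta+1,\qquad C=4b^\Delta,\qquad\theta=\frac{\varepsilon}{24C}.
$$

Choose a power of two $Q\ge8Cb\,\theta^{-\Delta-1}/\varepsilon$, and then an integer $t\ge4b^\Delta Q^\Delta/(\theta\varepsilon)$. These constants depend only on $\Delta$ and $\varepsilon$.

A *tuple* is an element $v=(v_1,\dots,v_t)$ of $\mathcal V^t$. A *face* of $v$ is obtained by replacing one set $v_p$ by one of its elements. We write $f\prec v$ and call $p$ the *special position* of $f$. Every tuple has $t\Delta$ faces, every face belongs to $d$ tuples, and two distinct tuples share at most $\Delta$ faces. The number of faces is $T=t\Delta|\mathcal V|^t/d$.

The elements of $[t]\times\mathcal U$ are called *atoms*. The atoms of a tuple are

$$
D(v)=\bigcup_p\{p\}\times v_p .
$$

We define $D(f)$ in the same way, reading the special coordinate as a singleton. Thus $|D(v)|=t\Delta$ and $|D(f)|=(t-1)\Delta+1$.

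The columns of $X$ form a multiset $\Omega$ of maps $\sigma$ from the atoms to $[Q]$. Put $r=t\Delta+\lceil\log_2T\rceil+1$. We require that, for every set $W$ of at most $r$ atoms and every $\tau\in[Q]^W$,

$$
\Pr_{\sigma\in\Omega}[\sigma|_W=\tau]\le(1+\varepsilon)Q^{-|W|}. \tag{4}
$$

Small-bias spaces [1, 17] give, in time polynomial in $M/\xi$, a multiset in $\{0,1\}^M$ in which every pattern on any $w$ coordinates has frequency within $\xi$ of $2^{-w}$. Encode each symbol by $\log_2Q$ bits and take $\xi=\varepsilon Q^{-r}$. This yields (4) in polynomial time.

The rows of $X$ are the pairs $(f,\tau)$, where $f$ is a face and $\tau\in[Q]^{D(f)}$. We set

$$
x_{(f,\tau),\sigma}=1\iff\sigma|_{D(f)}=\tau .
$$

Every column has exactly one $1$ for each face. With $\pi=Q^{-t\Delta}$ and $k=|\mathcal V|^tQ^{t\Delta}/d$, we therefore have

$$
|E|=T|\Omega|=k\cdot t\Delta\,\pi\,|\Omega|. \tag{5}
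$$

For a tuple $v$ and $\omega\in[Q]^{D(v)}$, the *tile* $P(v,\omega)$ is the rectangle whose rows are $(f,\omega|_{D(f)})$ for $f\prec v$, and whose columns are the $\sigma$ with $\sigma|_{D(v)}=\omega$. Tiles contain only ones. The one with face $f$ in column $\sigma$ lies in exactly the $d$ tiles $P(v,\sigma|_{D(v)})$ with $f\prec v$.

### 4.3. Replacing rectangles by tiles.

A tile prescribes only $\Delta-1$ more atoms than a single row does, yet it has $t\Delta$ rows. Prescribing any further atom loses a factor of about $Q$ in columns and gains far less in rows. The next lemma shows that this makes tiles essentially the only useful rectangles, even when zeros may be covered.

**Lemma 4.** *For every rectangle $R$ there is a tile $P$ such that*

$$
|(R\cap E)\setminus P|-|R\cap\overline E|\le\varepsilon|E|/k. \tag{6}
$$

*Proof.* Delete every row of $R$ in which at most half of the entries are ones. This does not decrease the left side of (6), whichever $P$ is chosen. We may assume that something remains.

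Any two remaining rows have a one in a common column, so their assignments $\tau$ agree on common atoms. Hence there is a single map $\sigma^*$ such that all remaining rows have the form $(f,\sigma^*|_{D(f)})$. We identify these rows with a set $I$ of faces and put $a=|I|$.

We say that a set $W$ of atoms *contains* a face $f$ if $D(f)\subseteq W$. For a column $\sigma$, let $G(\sigma)$ be the set of atoms on which $\sigma$ agrees with $\sigma^*$. Let $N(\sigma)$ be the number of faces in $I$ contained in $G(\sigma)$. This is the number of ones of column $\sigma$ in the rows $I$.

A column of $R$ contributes at most $2N(\sigma)-a\le a$ to the left side of (6). Call $\sigma$ *heavy* if $N(\sigma)>a/2$. Only heavy columns can contribute positively. By (5), it suffices to bound their total contribution by $\varepsilon t\pi|\Omega|$. We use three facts.

*Fact 1. For $j\ge0$, a set $W$ of at most $t\Delta+j$ atoms contains at most $b^{\Delta+j}$ faces with any given special position.*

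Let $W_p$ be the part of $W$ at position $p$. If $W$ contains a face with special position $p$, then $|W_{p'}|\ge\Delta$ for all $p'\ne p$. Since $\binom{\Delta+x}{\Delta}\le b^x$, the number of such faces is at most

$$
|W_p|\prod_{p'\ne p}\binom{|W_{p'}|}{\Delta}\le b^{|W|-(t-1)\Delta}\le b^{\Delta+j}.
$$

*Fact 2. If $|W|\le t\Delta$ and $W$ contains more than $b^\Delta$ faces, then $W=D(v)$ for a tuple $v$, and $W$ contains exactly the faces of $v$.*

By Fact 1, two of the faces have different special positions. So every $W_p$ includes a member of $\mathcal V$, and by the size bound it equals that member. The second assertion holds because the members of $\mathcal V$ are distinct sets of equal size.

*Fact 3. Let $1\le j\le r-t\Delta$ and $\nu>0$, and let $\mathcal B$ be a set of columns. Suppose that for every $\sigma\in\mathcal B$ and every $W\subseteq G(\sigma)$ with $|W|<t\Delta+j$, at least $\nu a$ faces in $I$ are contained in $G(\sigma)$ but not in $W$. Then*

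$$
|\mathcal B|\le2\nu^{-\Delta-j}Q^{-j}\pi|\Omega| .
$$

Draw $\Delta+j$ faces independently and uniformly from $I$. Consider the event that together they have at least $t\Delta+j$ atoms, all lying in $G(\sigma)$. For fixed faces and a random column $\sigma$, its probability is at most $2Q^{-j}\pi$ by (4).

Now fix $\sigma\in\mathcal B$. Call a draw good if it is contained in $G(\sigma)$ and, unless $t\Delta+j$ atoms have already been collected, it supplies a new atom. Given that the earlier draws were good, the next is good with probability at least $\nu$. The first draw supplies $(t-1)\Delta+1$ atoms, so $\Delta+j$ good draws imply the event. Its probability is therefore at least $\nu^{\Delta+j}$. Comparing the two bounds proves Fact 3.

We distinguish three cases according to $a$. In the first two, any tile $P$ will do.

*Case 1: $a\le b^\Delta/\theta$.* By (4), $\mathbb E N(\sigma)\le2aQ^{\Delta-1}\pi$. So at most a fraction $4Q^{\Delta-1}\pi$ of the columns are heavy. They contribute at most $4aQ^{\Delta-1}\pi|\Omega|\le\varepsilon t\pi|\Omega|$, by the choice of $t$.

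*Case 2: $a>Ct$.* Choose $j\ge1$ with $Ctb^{j-1}<a\le Ctb^j$. Since $a\le T$, we have $j\le r-t\Delta$. By Fact 1, a set of fewer than $t\Delta+j$ atoms contains at most $tb^{\Delta+j-1}<a/4$ faces. So Fact 3 applies to the heavy columns with $\nu=\frac14$. They contribute at most

$$
Ctb^j\cdot2\cdot4^{\Delta+j}Q^{-j}\pi|\Omega|=2C\,4^\Delta(4b/Q)^j\,t\pi|\Omega|\le\varepsilon t\pi|\Omega|,
$$

by the choice of $Q$.

*Case 3: $b^\Delta/\theta<a\le Ct$.* For a tuple $v$, let $a_v$ be the number of its faces in $I$. Say that $v$ *explains* a heavy column $\sigma$ if

$$
D(v)\subseteq G(\sigma)\quad\text{and}\quad N(\sigma)<a_v+\theta a .
$$

Let $\sigma$ be a heavy column that no tuple explains, and let $W\subseteq G(\sigma)$ with $|W|\le t\Delta$. We claim that at least $\theta a$ faces in $I$ are contained in $G(\sigma)$ but not in $W$. If $W$ contains at most $b^\Delta<\theta a$ faces, their number is at least $a/2-\theta a\ge\theta a$. Otherwise $W=D(v)$ by Fact 2, and their number is $N(\sigma)-a_v\ge\theta a$.

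Fact 3 with $j=1$ and $\nu=\theta$ now bounds the contribution of the unexplained heavy columns by

$$
Ct\cdot2\theta^{-\Delta-1}Q^{-1}\pi|\Omega|\le\tfrac12\varepsilon t\pi|\Omega| .
$$

A tuple that explains some column has $a_v>(\frac12-\theta)a$. Distinct tuples share at most $\Delta<\theta a$ faces. Three explaining tuples would thus account for more than $(\frac32-6\theta)a>a$ faces in $I$, so there are at most two.

Let $v$ maximise $a_v$, and take $P=P(v,\sigma^*|_{D(v)})$. A column explained by $v$ is a column of $P$, and it has $N(\sigma)-a_v<\theta a$ ones in the rows $I$ outside $P$. If a column is explained by $v'\ne v$, then $2a_{v'}\le a_v+a_{v'}\le a+\theta a$, so it contributes at most $2N(\sigma)-a\le3\theta a$.

By (4), each tuple explains at most $2\pi|\Omega|$ columns. The explained columns therefore contribute at most $12\theta a\pi|\Omega|\le\frac12\varepsilon t\pi|\Omega|$. This completes the last case. ∎

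### 4.4. The threshold.

**Theorem 2.** *Fix $\rho\ge1$, $\beta>0$ and $\delta\in(0,e^{-\beta})$. Given a complete binary matrix $X$ and an integer $k$, it is NP-hard to distinguish the following cases.*

*(a) The ones of $X$ can be partitioned into at most $k$ rectangles.*

*(b) Every factorisation of rank at most $\beta k$ has $\zeta(\rho)\ge(e^{-\beta}-\delta)|E|$.*

*This holds even for instances that satisfy $\zeta^1_{\rm MLP}(k)=0$ in both cases.*

*Proof.* Take a positive rational $\varepsilon\le\delta/(2+\beta)$ and apply the construction of Section 4.2 to the system of Lemma 3. This takes polynomial time. There are $kd$ tiles, and each one of $X$ lies in $d$ of them. Giving every tile weight $1/d$ shows that $\zeta^1_{\rm MLP}(k)=0$.

In case (a) of Lemma 3, select the tuples with $\sum_p\chi(v_p)=0$ in $\mathbb Z_d$. Every face belongs to exactly one selected tuple. Hence there are $|\mathcal V|^t/d$ selected tuples, and their $k$ tiles partition $E$.

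In case (b), let $R_1,\dots,R_K$ be a factorisation with $K\le\beta k$, and let $P_1,\dots,P_K$ be the tiles given by Lemma 4. Summing (6) gives

$$
\zeta(\rho)\ge\zeta(1)\ge\Big|E\setminus\bigcup_\ell P_\ell\Big|-\varepsilon\beta|E|. \tag{7}
$$

For a column $\sigma$, let $\mathcal C_\sigma$ be the set of tuples $v$ for which $P(v,\sigma|_{D(v)})$ is among these tiles. By (4),

$$
\mathbb E_\sigma|\mathcal C_\sigma|\le(1+\varepsilon)\pi K\le(1+\varepsilon)\beta|\mathcal V|^t/d .
$$

A uniformly random one of $X$ is specified by independent uniform choices of a column $\sigma$, a position $p$, sets $v_{p'}$ for $p'\ne p$, and an element $u$. Given all of these except $u$, let

$$
\mathcal C=\{v_p\in\mathcal V:(v_1,\dots,v_t)\in\mathcal C_\sigma\}.
$$

The chosen one lies in some $P_\ell$ exactly when $\mathcal C$ covers $u$. Moreover, $\mathbb E[d|\mathcal C|/|\mathcal V|]\le(1+\varepsilon)\beta$. By Lemma 3(b) and Jensen's inequality, the tiles miss a fraction of $E$ that is at least

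$$
e^{-(1+\varepsilon)\beta}-\varepsilon\ge e^{-\beta}-2\varepsilon .
$$

Together with (7), this proves (b). ∎

**Corollary 1.** *Fix $\varepsilon\in(0,1)$, $\beta>0$ and $\rho,\lambda\ge1$. Suppose we are given $k\ge2$ and a matrix that has an exact rank-$k$ factorisation of overlap at most $\lambda$. Consider the task of finding a rank-$\lceil\beta k\rceil$ factorisation with $\zeta(\rho)\le\varepsilon|E|$. It can be solved in randomised time $k^{O(\log k)}nm$ if $\beta>\ln(1/\varepsilon)$, and it is NP-hard if $\beta<\ln(1/\varepsilon)$.*

*Proof.* In the first case apply Theorem 1 with $\delta\le\varepsilon-e^{-\beta}$. In the second apply Theorem 2 with some $\beta'\in(\beta,\ln(1/\varepsilon))$ and $\delta<e^{-\beta'}-\varepsilon$. In that reduction $k$ grows with the instance, so $\lceil\beta k\rceil\le\beta'k$ for all large instances. ∎

**Corollary 2.** *For every $\rho\ge1$,*

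$$
\sup_{X,k}\ \frac{\zeta_{\rm MIP}(k)-\zeta_{\rm MLP}(k)}{\|X\|_F^2}=\frac1e .
$$

*Proof.* The upper bound is (2). For the lower bound, run the construction in Theorem 2 with $\beta=1$ on the 5-regular graph $K_6$, for which we may take $\psi=4/5$. For every $\delta>0$ this gives a matrix with $\zeta_{\rm MLP}(k)=0$ and $\zeta_{\rm MIP}(k)\ge(1/e-\delta)|E|$. ∎

Theorem 2 also applies to BMF under standard arithmetic. The integer product satisfies $\|X-AB\|_F^2\ge\zeta(1)$, and in case (a) we have $X=AB$. Thus, even when an exact rank-$k$ solution exists, it is NP-hard to find binary factors of inner dimension at most $\beta k$ with $\|X-AB\|_F^2<(e^{-\beta}-\delta)\|X\|_F^2$.

## 5. Working without an overlap bound.

Sampling finds a rectangle only up to a small fraction of its area. When the overlap is large, that fraction can include everything the rectangle contributes. We now show that this difficulty is inherent.

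We start from the usual encoding of colouring as a rectangle cover problem (see [4, 18]), in which only the diagonal entries are hard to cover. We then enlarge the diagonal until it holds almost all the ones. The arrangement is in the spirit of the dense graphs with large induced matchings in [2].

**Theorem 3.** *Fix $\rho\ge1$ and $\delta\in(0,1)$, and let $c=1/132$. Given a complete binary matrix $X$ and an integer $k$, it is NP-hard to distinguish the following cases.*

*(a) $X$ has Boolean rank at most $k$.*

*(b) $\zeta_{\rm MIP}(K)\ge\zeta_{\rm MLP}(K)\ge(1-\delta)|E|$ for all $K\le k^{1+c}$.*

*Proof.* We use the reduction of Feige and Kilian [9], derandomised by Zuckerman [23]. It shows that, for a graph $G$ on vertex set $[N]$, it is NP-hard to distinguish chromatic number at most $N^{1/4}$ from independence number at most $N^{1/4}$. We may assume that $N$ is large.

*The matrix.* Put $h=\lceil2\log_2N\rceil+6$ and $L=8h$. Choose words $w_1,\dots,w_N\in\{0,1\}^L$ at pairwise Hamming distance at least $h$. Greedy selection does this in polynomial time, since a ball of radius $h$ has at most $(8e)^h<2^{5h}$ points. In the ground set $[L]\times\{0,1\}$, let $S_p=\{(i,w_p(i)):i\in[L]\}$ and let $\overline S_p$ be its complement. Then $|S_p\cap\overline S_{p'}|\ge h$ for $p\ne p'$.

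Let $Z$ be the set of the $4^L$ binary strings indexed by the ground set. Take a list of $F=16^L$ functions $f:Z\to\{0,1\}$ whose values are pairwise independent with mean $1/8$. To obtain one, identify $Z$ with a finite field, and for each affine map record whether the first three bits of its value vanish.

Rows are triples $(p,\tau,f)$ with $\tau\in\{0,1\}^{S_p}$. Columns are triples $(p',\tau',g)$ with $\tau'\in\{0,1\}^{\overline S_{p'}}$. Here $f$ and $g$ range over the list. The entries are defined as follows.

- If $p=p'$, the entry is $f(z)g(z)$, where $z\in Z$ is the string formed by $\tau$ and $\tau'$.
- If $p\ne p'$, the entry is $1$ exactly when $p,p'$ are non-adjacent and $\tau,\tau'$ agree on $S_p\cap\overline S_{p'}$.

Put $M=F^2/64$. The set $E_0$ of ones in the diagonal blocks has size $N4^LM$. The number of off-diagonal positions at which $\tau$ and $\tau'$ agree is at most

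$$
N^2\,4^L\,2^{-h}F^2\le|E_0|/N. \tag{8}
$$

In particular $|E\setminus E_0|\le|E_0|/N$. Let $k=(\lfloor N^{1/4}\rfloor+1)4^L$. For large $N$ we have $k\le N^{33}$.

*Small chromatic number.* For each colour class and each $z\in Z$, take the rows $(p,z|_{S_p},f)$ and columns $(p',z|_{\overline S_{p'}},g)$ with $p,p'$ in the class and $f(z)=g(z)=1$. These rectangles contain only ones, and they cover $E_0$. Rows with the same pair $(p,\tau)$ have the same off-diagonal ones, so $N2^L\le4^L$ further rectangles cover $E\setminus E_0$. Hence the Boolean rank is at most $k$.

*Small independence number.* We claim that every rectangle $R$ satisfies

$$
|R\cap E_0|-|R\cap\overline E|\le2MN^{1/4}. \tag{9}
$$

Let $R$ have $a_p$ rows and $b_p$ columns with first coordinate $p$. Let $y_p$ be the number of ones minus the number of zeros that it covers in the $p$-th diagonal block.

The matrix $Y$ on this block with entries $(f(z)-\frac18)(g(z)-\frac18)$ equals $\sum_zu_zv_z^\top$, where

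$$
u_z(\tau,f)=\mathbf 1[\tau=z|_{S_p}]\,\big(f(z)-\tfrac18\big)
$$

and $v_z$ is defined analogously on columns. By pairwise independence, the $u_z$ are mutually orthogonal and have squared norm at most $F/8$. The same holds for the $v_z$. So $Y$ has spectral norm at most $F/8=\sqrt M$. Entrywise, the block of $X$ is at most $Y+\frac14$, and therefore

$$
y_p\le2\sqrt{Ma_pb_p}-\tfrac12a_pb_p\le2M .
$$

We also have $y_p\le a_pb_p$. If $p$ and $p'$ are adjacent, the number of zeros that $R$ covers in the blocks $(p,p')$ and $(p',p)$ is

$$
a_pb_{p'}+a_{p'}b_p\ge2\sqrt{a_pb_p\,a_{p'}b_{p'}}\ge\min\{y_p,y_{p'}\}.
$$

Scan the vertices in decreasing order of $y_p$, keeping a vertex if none of its neighbours has been kept. The value $y_p$ of a discarded vertex is cancelled by the zeros on its edge to an earlier kept vertex. Different discarded vertices use different edges. At most $N^{1/4}$ vertices are kept, which proves (9).

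Finally, let $\sum_Rq_R\le K\le k^{1+c}$. Then $K\le kN^{1/4}\le2N^{1/2}4^L$, so (8) and (9) give

$$
|E|-\zeta(\rho;q)\le|E\setminus E_0|+\sum_Rq_R\big(|R\cap E_0|-|R\cap\overline E|\big)\le\big(N^{-1}+4N^{-1/4}\big)|E_0| .
$$

For large $N$ this is at most $\delta|E|$. ∎

These instances also show why lower bounds for $\zeta(\rho)$ need not carry over to $\zeta_F$. Treat all vertices as a single colour class. The resulting $4^L$ rectangles err only at positions counted in (8), so they achieve $\zeta_F\le|E|/N$ for every graph $G$.

## 6. Conclusions and further work.

For the objective $\zeta(\rho)$ with $\rho\ge1$, and for matrices with an exact rank-$k$ factorisation of bounded overlap, relative error $e^{-\beta}$ at rank $\beta k$ is the boundary between quasi-polynomial time and NP-hardness. At rank $k$, the same constant $1/e$ is the additive integrality gap of the master program. Without an overlap bound, even a small constant improvement on the zero matrix is NP-hard.

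Two questions remain open. The first is whether the running time in Theorem 1, whose exponent is too large for practical use, can be made polynomial. The second is whether Theorem 2 holds for the Boolean Frobenius error $\zeta_F$. Lemma 4 charges each rectangle for its own zeros, so such an extension would have to control rectangles that share their zeros.
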